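# Restarted Perry conjugate gradient algorithms on convex functions with one stiff direction: the scaling parameter and a sharp line search threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetrical scaled Perry directions, which are multiples of the self-scaling memoryless BFGS directions, contain a parameter that has no effect under exact line search. We prove that under inexact line search it can decide whether the worst-case number of iterations is polylogarithmic or at least linear in the largest Hessian eigenvalue. We consider convex functions with quadratic growth constant $\mu$ whose Hessian has, at every point, one eigenvalue at most $L$ and all the others at most $\ell$. The leading eigenvector may move. The algorithm is restarted by steepest descent after a number of steps proportional to $\Lambda=1+\ln(L/\ell)$. With Shanno's unscaled update and any Wolfe line search, $O(\Lambda^2(\ell+1)/\mu)$ iterations halve the error, in every dimension. With the Oren–Spedicato scaling, which optimizes the condition number of the iteration matrix, such a bound holds for every strong Wolfe line search with $\sigma<(\sqrt2-1)/2$. This threshold is sharp. For larger $\sigma$ and an Armijo constant at most $1/6$, admissible steps on a quadratic in two variables force $\Omega(L)$ iterations, whatever restarts are made. With the Oren–Luenberger scaling the two conclusions hold for $\sigma<1/2$ and $\sigma>(\sqrt5-1)/2$, respectively. The analysis also covers nonsmooth functions with one stiff direction, provided that the line searches succeed. In particular, the restarted unscaled method converges globally and linearly on a maximum of two smooth convex functions with quadratic growth.

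**Key words:** Unconstrained optimization; conjugate gradient algorithms; self-scaling memoryless BFGS update; Wolfe conditions; outlying eigenvalue; iteration complexity

**MSC:** 65K05; 90C06; 90C25; 90C53

## 1. Introduction

For the problem $\min\{f(x):x\in\mathbb R^n\}$, a conjugate gradient algorithm generates the points $x_{k+1}=x_k+\alpha_kd_k$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The stepsize $\alpha_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\rho\, g_k^Ts_k,\tag{1.1}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.2}$$

where $0<\rho<\sigma<1$. The strong Wolfe conditions consist of (1.1) and

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.3}$$

By symmetrizing a scaled form of the direction of Perry [2], Andrei [1] obtained the family

$$d_{k+1}=-P_{k+1}g_{k+1},\qquad P_{k+1}=I-\frac{s_ky_k^T+y_ks_k^T}{y_k^Ts_k}+\eta_k\frac{s_ks_k^T}{y_k^Ts_k}.\tag{1.4}$$

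We put

$$M_k=\frac{\|y_k\|^2}{y_k^Ts_k},\qquad m_k=\frac{y_k^Ts_k}{\|s_k\|^2},\qquad \theta_k=\eta_k-M_k.\tag{1.5}$$

The value $\theta_k=1$ gives the memoryless BFGS direction of Shanno [3]. The values $m_k$ and $M_k$ correspond to the scalings of Oren and Luenberger [4] and of Oren and Spedicato [5]. The latter is the usual scaling in limited memory BFGS [6].

Which value should be used? In [1] the parameter minimizes a Frobenius distance, and the resulting algorithm ACGSSV is compared with one that clusters the eigenvalues of its iteration matrix. That paper also raises the possibility that the observed efficiency comes mostly from a correction of the stepsize. The analogous question for the Dai–Liao parameter is posed in [7] and studied in [8, 9]. The criteria in these works concern a single matrix or direction. To our knowledge, the available convergence theorems do not separate the three classical choices by the order of their iteration counts on smooth convex functions.

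The matrix $P_{k+1}$ stores one pair $(s_k,y_k)$, so a natural test is whether it can remove the effect of one large Hessian eigenvalue. For linear conjugate gradients in exact arithmetic, such an eigenvalue costs at most one extra iteration [10]. We ask the same question for nonquadratic convex functions, a moving eigenvector and arbitrary Wolfe steps. Table 1 gives the answers.

**Table 1.** Worst-case number of iterations needed to halve the error, as a function of the stiffness $L$, for fixed $\ell$ and $\mu$.

| Parameter | $O(\ln^2L)$ | $\Omega(L)$ |
|---|---|---|
| $\theta_k=1$ | Wolfe, every $\sigma<1$ | never |
| $\theta_k=m_k$ | strong Wolfe, $\sigma<1/2$ | strong Wolfe, $\sigma>(\sqrt5-1)/2$ |
| $\theta_k=M_k$ | strong Wolfe, $\sigma<(\sqrt2-1)/2$ | strong Wolfe, $\sigma>(\sqrt2-1)/2$ |

The upper bounds use the assumptions and the restart procedure of Section 2, with a period proportional to $\ln L$. The lower bounds assume $\rho\le1/6$ and hold for every pattern of steepest descent restarts. Thus, among these three choices, the one with the best conditioned iteration matrix needs the most accurate line search.

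The closest earlier work is by Asl and Overton [11], to whom we owe the idea that scaling can be harmful at a kink. They proved that the choice $\theta_k=M_k$ fails on $a|x^{(1)}|+\sum_{i\ge2}x^{(i)}$ for large $a$. In [12] they return to this example with scaled and unscaled updates. For the full BFGS method on nonsmooth functions see [13, 14], and for worst-case bounds for conjugate gradients with exact line search see [15].

Other algorithms are known to exploit a few large eigenvalues when the function splits over fixed orthogonal subspaces [16] or has a Lipschitz continuous Hessian [17]. Bundle-level methods converge linearly under quadratic growth when there are finitely many smooth pieces [18, 19]. The dependence on $\ell/\mu$ in [19] is better than ours. Our main theorem needs none of these structures, and it concerns the classical directions (1.4).

Section 2 presents the algorithm and the assumptions. Section 3 shows that, while the function hardly decreases, the iteration follows an explicit recurrence in a plane. Section 4 deduces the upper bounds, and Section 5 proves the lower bounds.

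## 2. Scaled memoryless BFGS update and the restarted algorithm

With $V_k=I-y_ks_k^T/y_k^Ts_k$, formula (1.4) becomes

$$P_{k+1}=V_k^TV_k+\theta_k\frac{s_ks_k^T}{y_k^Ts_k},\qquad P_{k+1}y_k=\theta_ks_k.\tag{2.1}$$

By (1.2), $y_k^Ts_k>0$. Hence $P_{k+1}$ is positive definite for $\theta_k>0$, and $P_{k+1}/\theta_k$ is the BFGS update of $I/\theta_k$. Its condition number is smallest for $\theta_k=M_k$ [5].

The three variants of ACGSSV use

$$\eta_k=\max\{2M_k,\ 1+t_k(M_k-m_k)+m_k\},\qquad t_k\in\{1,\,1/m_k,\,1/M_k\}.$$

If $m_k\ge1$, then $t_k\le1$ and the second entry is at most $1+M_k\le2M_k$. Therefore all three variants have $\theta_k=M_k$ on every function that is strongly convex with modulus at least one.

**Algorithm RSP (restarted symmetrical Perry).** The algorithm stops whenever $g_k=0$.

*Step 1.* Choose $x_0$ and an integer $N\ge1$. Set $k=0$.

*Step 2.* Make a line search along $d_k=-g_k$ and increase $k$ by one. If $y_{k-1}^Tg_k<0$, repeat Step 2.

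*Step 3.* Do the following $N$ times: choose $\theta_{k-1}>0$, make a line search along $d_k=-P_kg_k$, and increase $k$ by one.

*Step 4.* Go to Step 2. ■

The test in Step 2 is the familiar sign test for the conjugate gradient parameter [20]. It is applied here only after steepest descent steps.

Let $S=\{x:f(x)\le f(x_0)\}$. We use the following *assumptions*.

(i) *The function $f:\mathbb R^n\to\mathbb R$ is convex. For every $x$ there is a subspace $U_x$ of dimension $n-1$ such that*

$$\limsup_{t\to0}\frac{f(x+tu)+f(x-tu)-2f(x)}{t^2}\le\ell\|u\|^2\qquad(u\in U_x).$$

(ii) *The set $X^*$ of minimizers is nonempty, and $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $S$.*

(iii) *Either (a) $f$ is differentiable on $S$ and its gradient is $L$-Lipschitz there, or (b) all subgradients at points of $S$ have norm at most $G$.*

Without loss of generality $0<\mu\le\ell\le L$. For a convex $C^2$ function, (i) says that the second largest Hessian eigenvalue is at most $\ell$ everywhere. It also holds for the following functions, where $f_1,f_2$ are convex with $\ell$-Lipschitz gradients:

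- $f_1(x)+h(a^Tx)$, with any convex $h:\mathbb R\to\mathbb R$. Take $U_x$ orthogonal to $a$.
- $\max\{f_1,f_2\}$, whose kink is in general curved. Take $U_x$ orthogonal to $\nabla f_1(x)-\nabla f_2(x)$.

For nonsmooth $f$, the vector $g_k$ is the subgradient used by the algorithm. In that case our statements assume that the line searches succeed.

Put $\sigma_*=(\sqrt2-1)/2$. We treat three *cases*.

(A) The steps satisfy (1.1) and (1.2), and $0<\theta_k\le\bar\theta$.

(B) The steps satisfy (1.1) and (1.3), and for some constant $\chi$,

$$0<\theta_k\le M_k,\qquad \frac{\theta_k}{M_k}\Big(1-\frac{m_k}{M_k}\Big)\le\chi,\qquad \tau:=\sigma(1+4\chi)<1.$$

(C) The steps satisfy (1.1) and (1.3), $\theta_k=M_k$, and $\sigma<\sigma_*$.

For $\theta_k=m_k$ we may take $\chi=1/4$, so (B) applies when $\sigma<1/2$.

Put $\bar\ell=\ell+\bar\theta$ in case (A), and $\bar\ell=\ell$ otherwise. The letters $c,C$ denote positive constants that depend only on $\rho,\sigma,\chi$ and may change from line to line.

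## 3. Geometry of the iterations

Define

$$D_k=\frac{d_k}{\|d_k\|},\quad p_k=-g_k^TD_k,\quad \Delta_k=-g_k^Ts_k,\quad \omega_k=\frac{g_{k+1}^TD_k}{p_k},\quad u_k=\frac{y_k}{\|y_k\|},\quad b_k=\frac{\|y_k\|}{1+\omega_k}.$$

Condition (1.1) says that $f$ decreases by at least $\rho\Delta_k$. Conditions (1.2) and (1.3) say that $\omega_k\ge-\sigma$ and $|\omega_k|\le\sigma$, respectively. Moreover,

$$y_k^Ts_k=(1+\omega_k)\Delta_k,\qquad u_k^TD_k=\frac{p_k}{b_k},\qquad p_k\le b_k\le\frac{\|y_k\|}{1-\sigma}.\tag{3.1}$$

**Successive gradients are almost collinear.** Let $\partial_\beta f(x)$ be the convex set of vectors $h$ such that $f(x')\ge f(x)+h^T(x'-x)-\beta$ for all $x'$. The next proposition is the only place in this section where the bound in (i) is used directly. Its proof is a comparison with a paraboloid, as in the maximum principle.

**Proposition 3.1.** *Suppose that (i) holds. Let $h_0,h_1,h_2\in\partial_\beta f(x)$, and let $\varphi$ be the angle between the nonzero vectors $h_1-h_0$ and $h_2-h_0$. Then*

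$$\min\{\|h_1-h_0\|,\|h_2-h_0\|\}\sin\varphi\le4\sqrt{2\ell\beta}.$$

*Proof.* We may assume $\sin\varphi>0$. Let $W$ be the plane spanned by the two vectors. Let $h$ and $\varrho$ be the center and radius of the disc inscribed in the triangle $h_0h_1h_2$. Since $\varrho$ is twice the area divided by the perimeter, the left side is at most $4\varrho$.

Suppose that $\varrho^2>2\ell'\beta$ for some $\ell'>\ell$. The disc lies in $\partial_\beta f(x)$, so for $w\in W$,

$$F(w):=f(x+w)-f(x)-h^Tw-\tfrac{\ell'}2\|w\|^2\ \ge\ \varrho\|w\|-\beta-\tfrac{\ell'}2\|w\|^2.$$

Thus $F>0$ on the circle $\|w\|=\varrho/\ell'$, whereas $F(0)=0$. Hence $F$ has a local minimizer $\hat w$ in $W$. The second differences of $f$ at $x+\hat w$ are then at least $\ell't^2\|u\|^2$ for $u\in W$ and small $t$. Since $W\cap U_{x+\hat w}\ne\{0\}$, this contradicts (i). ■

**Proposition 3.2.** *Suppose that (i) holds and that steps $k$ and $k+1$ satisfy (1.1) and (1.2). Then*

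$$\sin\angle(y_k,y_{k+1})\le\frac{4\sqrt{2\ell(\Delta_k+\Delta_{k+1})}}{(1-\sigma)\min\{\|y_k\|,b_{k+1}\}}.$$

*Proof.* Convexity and $f(x_k)\ge f(x_{k+1})$ give

$$g_k\in\partial_{\Delta_k}f(x_{k+1}).\tag{3.2}$$

Convexity also gives $g_{k+2}\in\partial_\beta f(x_{k+1})$ with $\beta=y_{k+1}^Ts_{k+1}$. Let $\lambda=(1-\sigma)/(1+\omega_{k+1})\in(0,1]$. By (3.1), the vector $g_{k+1}+\lambda y_{k+1}$ belongs to $\partial_{\Delta_{k+1}}f(x_{k+1})$. Its distance from $g_{k+1}$ is $(1-\sigma)b_{k+1}$. Apply Proposition 3.1 to $g_{k+1}$, $g_k$ and this vector. ■

**The planar recurrence.** The interpolated gradient

$$\hat g_k=V_kg_{k+1}=g_k+b_ku_k=g_{k+1}-\omega_kb_ku_k$$

is orthogonal to $D_k$. Put $\psi_k=\theta_k/M_k$. From (2.1),

$$d_{k+1}\in-\hat g_k+\mathbb RD_k,\qquad \hat g_k^Td_{k+1}=-\|\hat g_k\|^2,\qquad u_k^Td_{k+1}=-\psi_k\omega_kb_k.\tag{3.3}$$

The vectors $g_k$, $\hat g_k$ and $g_{k+1}$ have the same component $v_k$ orthogonal to $u_k$. Suppose that $\nu_k=\|v_k\|>0$. Put $w_k=v_k/\nu_k$, and let $\Pi_k$ be the orthogonal projector onto the span of $u_k$ and $w_k$. Define

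$$r_k=\frac{b_k}{\|\hat g_k\|},\qquad \zeta_k=\frac{u_k^T\hat g_k}{\|\hat g_k\|},\qquad \xi_k=\omega_kr_k.$$

In this plane $\Pi_kD_k$ is orthogonal to $\hat g_k$. Together with (3.1), this gives

$$r_k=\frac{p_k}{\nu_k\|\Pi_kD_k\|},\qquad |\zeta_k|=\frac{|w_k^TD_k|}{\|\Pi_kD_k\|},\qquad \frac1{b_k}=\frac{|u_k^TD_k|}{p_k}.\tag{3.4}$$

In the right sides of (3.4), replace $D_k,p_k$ by $D_{k+1},p_{k+1}$, but keep $u_k,w_k,\nu_k,\Pi_k$. Call the results $r_k'$, $\zeta_k'$ and $1/b_k'$. They predict $r_{k+1}$, $|\zeta_{k+1}|$ and $1/b_{k+1}$, and the prediction is exact if $y_{k+1}$ is parallel to $y_k$.

Omit the index $k$ and put $Q=1-2\psi\xi\zeta+\psi^2\xi^2$. This is positive because $|\zeta|<1$. By (3.3),

$$\nu\,w^Td_{k+1}=-\|\hat g\|^2(1-\psi\xi\zeta),\qquad \nu\|\Pi d_{k+1}\|=\|\hat g\|^2\sqrt Q,\qquad -g_{k+1}^Td_{k+1}=\|\hat g\|^2(1+\psi\xi^2).$$

Therefore

$$r'=\frac{1+\psi\xi^2}{\sqrt Q},\qquad \zeta'=\frac{|1-\psi\xi\zeta|}{\sqrt Q},\qquad \Gamma:=\frac{b'}b=\frac1r\Big(|\xi|+\frac1{\psi|\xi|}\Big),\tag{3.5}$$

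with $\Gamma=\infty$ if $\xi=0$. If $\psi\le1$, then $r'\ge(1+\psi^2\xi^2)/(1+\psi|\xi|)\ge4/5$.

A *run of length $K\ge1$* is a steepest descent step followed by $K$ steps along (1.4). Within a run we number the steps $0,\dots,K$. If $\nu_0>0$, put

$$\delta_k=\frac{\sqrt{\bar\ell(\Delta_k+\Delta_{k+1})}}{\nu_0}\qquad(0\le k<K).$$

The run is called *$\delta$-stalled* if $\nu_0>0$ and $\sum_{k<K}\delta_k\le\delta$. In a $\delta$-stalled run, $\Delta_k\le\delta^2\nu_0^2/\bar\ell$ for all $k\le K$.

**Proposition 3.3.** *Suppose that (i) and one of (A), (B), (C) hold, and that $\delta$ is sufficiently small, depending only on $\sigma$. In a $\delta$-stalled run,*

$$\nu_k\ge\nu_0/2,\qquad p_k\ge\nu_0/5,\qquad r_k\ge1/2\qquad(k\le K).\tag{3.6}$$

*For $k<K$ we have $\psi_k\le1$ and*

$$\big||\zeta_{k+1}|-\zeta_k'\big|+\Big|\frac{r_{k+1}}{r_k'}-1\Big|\le C\delta_k,\tag{3.7}$$

$$\Big|\frac1{b_{k+1}}-\frac1{b_k'}\Big|\le\frac{C\delta_k}{\min\{\|y_k\|,b_{k+1}\}}.\tag{3.8}$$

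*Proof.* Put $o_k=\|(I-\Pi_k)D_k\|$. We prove (3.6) by induction, together with

$$|\nu_k/\nu_0-1|+o_k\le C_1\sum_{i<k}\delta_i\le\tfrac12.\tag{3.9}$$

Only the bound $1/2$ is used in the induction step, so the constants $C$ below do not depend on $C_1$.

For $k=0$ we have $o_0=0$ and $p_0=\|g_0\|\ge\nu_0$. Since $\hat g_0\perp g_0$, we also have $b_0=\|\hat g_0-g_0\|\ge\|\hat g_0\|$, so $r_0\ge1$.

Assume (3.6) and (3.9) at an index $k<K$. In case (A),

$$M_k\ge\frac{(y_k^TD_k)^2}{y_k^Ts_k}=\frac{(1+\omega_k)p_k^2}{\Delta_k}\ge\frac{(1-\sigma)\bar\ell}{25\delta^2}\ge\bar\theta.$$

Thus $\psi_k\le1$ and $r_k'\ge4/5$ in all cases. By (3.3), $D_{k+1}$ is a unit combination of the orthonormal vectors $D_k$ and $\hat g_k/\|\hat g_k\|$. The second of these is in the range of $\Pi_k$. Hence

$$\|(I-\Pi_k)D_{k+1}\|\le o_k,\qquad \|\Pi_kD_{k+1}\|\ge\tfrac12,\qquad p_{k+1}=r_k'\nu_k\|\Pi_kD_{k+1}\|\ge\nu_0/5.\tag{3.10}$$

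By Proposition 3.2, for one choice of the sign,

$$\vartheta:=\|u_{k+1}\pm u_k\|\le\frac{C\delta_k\nu_0}{\min\{\|y_k\|,b_{k+1}\}}.$$

The left side of (3.8) is at most $\vartheta/p_{k+1}$, which proves (3.8).

Next we show that

$$\|g_{k+1}\|\le C\min\{\|y_k\|,b_{k+1}\}.\tag{3.11}$$

From $r_k\ge1/2$ we get $\|g_{k+1}\|\le(2+|\omega_k|)b_k\le3\|y_k\|/(1-\sigma)$. From (3.5) we get $b_k'\ge\|\hat g_k\|\max\{|\xi_k|,2\}$, and so $\|g_{k+1}\|\le\|\hat g_k\|(1+|\xi_k|)\le\frac32b_k'$. If $b_{k+1}\le\|y_k\|$, then (3.8) gives $b_k'\le2b_{k+1}$. This proves (3.11).

It follows that $\vartheta\|g_{k+1}\|\le C\delta_k\nu_0$. Since $\|g_{k+1}\|\ge\nu_k\ge\nu_0/2$, also $\vartheta\le C\delta_k$. Now $v_k$ and $v_{k+1}$ are the components of the same vector $g_{k+1}$ orthogonal to $u_k$ and to $u_{k+1}$. Thus $\|v_{k+1}-v_k\|\le2\vartheta\|g_{k+1}\|\le C\delta_k\nu_0$. Consequently $\nu_{k+1}>0$ and

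$$\frac{|\nu_{k+1}-\nu_k|}{\nu_0}+\|w_{k+1}-w_k\|+\|\Pi_{k+1}-\Pi_k\|\le C\delta_k.$$

With (3.4) and (3.10), this proves (3.7), and hence $r_{k+1}\ge1/2$. It also proves (3.9) at $k+1$, if $C_1$ is chosen large and then $\delta$ small. ■

## 4. Global convergence analysis

The usual analysis bounds the decrease of $f$ in each step, and the bound contains the factor $1/L$. We show instead that, during a long stall, the gradient differences must eventually grow geometrically. The constant $L$ then only limits how long this growth can last.

**Proposition 4.1.** *Suppose that (i) and one of (A), (B), (C) hold. There is $\delta>0$, depending only on $\sigma$ and $\chi$, such that every $\delta$-stalled run satisfies*

$$K\le C\Big(1+\ln\frac B{\nu_0}\Big),\qquad B=\max_{k\le K}b_k.$$

*Proof.* We decrease $\delta$ finitely many times during the proof. All assertions refer to indices inside the run. By (3.1) and (3.6), $\nu_0/5\le b_k\le B$, and $B\ge b_0\ge\nu_0$. From (3.1) and (3.8),

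$$\Big|\frac{b_k}{b_{k+1}}-\frac1{\Gamma_k}\Big|\le C\delta\Big(1+\frac{b_k}{b_{k+1}}\Big).\tag{4.1}$$

In particular,

$$\Gamma_k\ge1\quad\Longrightarrow\quad \frac{b_k}{b_{k+1}}\le\frac1{\Gamma_k}+C\delta.\tag{4.2}$$

So it suffices to prove that, after at most $C(1+\ln(B/\nu_0))$ initial steps, $\Gamma_k$ stays above a fixed number greater than one.

*Case (A).* We have $\psi_kb_k^2=\theta_k\Delta_k/(1+\omega_k)$ and $\|\hat g_k\|\ge\nu_0/2$. Hence (3.5) gives

$$\Gamma_k=|\omega_k|+\frac{(1+\omega_k)\|\hat g_k\|^2}{|\omega_k|\theta_k\Delta_k}\ge|\omega_k|+\frac{1-\sigma}{4\delta^2}.\tag{4.3}$$

The growth therefore starts at once.

*Case (B).* Since $\hat g_k\perp s_k$, we have $\zeta_k^2\le\sin^2\angle(s_k,y_k)=1-m_k/M_k$. Thus $\psi_k\zeta_k^2\le\chi$. Also $|\xi_k|\le\sigma r_k$. Put $\phi_k=2|\zeta_k|/r_k$ and $\phi_k'=2\zeta_k'/r_k'$. By (3.7), $|\phi_{k+1}-\phi_k'|\le C\delta$.

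For $\xi\ne0$, the inequality between the arithmetic and geometric means gives $1/(\psi|\xi|)\ge4|\zeta|-4\psi\zeta^2|\xi|$. Therefore, by (3.5),

$$(\phi'-1)\Gamma\ge\frac1r\Big(\frac1{\psi|\xi|}-2|\zeta|-|\xi|\Big)\ge\frac{2|\zeta|-(1+4\chi)|\xi|}r\ge\phi-\tau.\tag{4.4}$$

For $\xi=0$ we have $\phi'=2$.

If $\phi_k\ge\tau$, then $\phi_k'\ge1$, so $\phi_{k+1}\ge1-C\delta\ge\tau^{1/4}$. The same bound holds at all later indices, and at these indices

$$\Gamma\ge\frac1{\psi\sigma r^2}=\frac{\phi^2}{4\sigma\psi\zeta^2}\ge\frac{\phi^2}\tau\ge\tau^{-1/2}.$$

It remains to bound the initial stretch on which $\phi_k<\tau$. Suppose that $\phi_k,\phi_{k+1}<\tau$. Then $1-\phi_k'\ge(1-\tau)/2$, and (4.4) gives

$$(1-\phi_k')\Gamma_k\le\tau-\phi_k\le\tau(1-\phi_k).$$

Hence $\Gamma_k\le2/(1-\tau)$, and (4.1) yields $b_{k+1}\le(1+C\delta)\Gamma_kb_k$. It follows that

$$(1-\phi_{k+1})b_{k+1}\le\sqrt\tau\,(1-\phi_k)b_k.$$

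These products lie between $(1-\tau)\nu_0/5$ and $B$, so the stretch has the required length.

*Case (C).* Here $\psi=1$. Put $a_k=|\xi_k|\le\sigma r_k$ and $h_k=a_k|\zeta_k|$. By (3.5),

$$r'\le\frac{1+a^2}{|1-a|},\qquad \Gamma=\frac{a+1/a}r.\tag{4.5}$$

Suppose that $r_k\le2$. Then $a_k\le2\sigma<\sqrt2-1$, so $\Gamma_k\ge\sqrt2$ and

$$r_k'\le\frac{1+4\sigma^2}{1-2\sigma}<2.$$

The last inequality is equivalent to $\sigma<\sigma_*$. By (3.7), $r_{k+1}\le2$ as well. So we only have to show that the region $r\le2$ is reached quickly.

If $a_k\ge6$, then (3.7), (4.5) and $\sigma<0.2072$ give $a_{k+1}\le0.26a_k$. Since $a_0\le r_0\le B/\nu_0$, the first index $j$ with $a_j<6$ is at most $C(1+\ln(B/\nu_0))$, unless the run ends earlier. We claim that $h_j\le0.37$.

The relation $\hat g_0\perp g_0$ gives $\zeta_0=1/r_0$. If $j=0$, then $h_0\le\sigma$ and the claim holds. Let $j\ge1$. Since $Q=(1-\xi\zeta)^2+a^2(1-\zeta^2)$, the value of $\zeta'$ for given $a$ and $|\zeta|$ is largest when $\xi\zeta=-h$. Hence

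$$\zeta'\le\frac{1+h}{\sqrt{1+2h+a^2}}\le|\zeta|+\frac1a.$$

Summing, and using (3.7), we obtain

$$|\zeta_j|\le\frac\sigma{a_0}+\sum_{i<j}\frac1{a_i}+C\delta\le\frac1{0.74\,a_{j-1}}+C\delta.$$

Thus $h_j\le0.26/0.74+6C\delta\le0.37$, as claimed.

Now let $h<1$ and $U=1+a^2\le\bar U$. Since $U\ge1+h^2$ and $Q=U\pm2h$, formula (3.5) gives

$$\zeta'r'\le\frac{1+h^2}{1-h},\qquad r'\le\max\Big\{\frac{1+h^2}{1-h},\ \frac{\bar U}{\sqrt{\bar U-2h}}\Big\}.\tag{4.6}$$

The first bound holds because $(1-h)U/(U-2h)$ is nonincreasing in $U$ and $(1+h)U/(U+2h)\le1+h$. The second holds because $U^2/(U-2h)$ is convex in $U$.

At the index $j$, take $h\le0.37$ and $\bar U=37$. Then $\zeta_j'r_j'<1.81$ and $r_j'<6.15$. By (3.7), $h_{j+1}\le0.38$ and $a_{j+1}\le1.3$. A second use of (4.6), with $\bar U=2.69$, gives $r_{j+1}'<1.94$. Hence $r_{j+2}\le2$. ■

**Theorem 4.1.** *Suppose that assumptions (i)–(iii) hold, and consider Algorithm RSP in one of the cases (A), (B), (C). Let $0<\varepsilon<f(x_0)-f^*$, and put*

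$$\Lambda=1+\ln\frac L\ell\ \ \text{under (iii)(a)},\qquad \Lambda=1+\ln\Big(1+\frac{G^2}{\mu\varepsilon}\Big)\ \ \text{under (iii)(b)}.$$

*There is a constant $C_0$, depending only on $\rho,\sigma,\chi$, with the following property. If $N\ge C_0\Lambda$, then $f(x_k)-f^*\le\varepsilon$ for all*

$$k\ge C_0\,N\Lambda\,\frac{\bar\ell}\mu\Big(1+\ln\frac{f(x_0)-f^*}\varepsilon\Big).$$

*Proof.* Let $x\in S$ have error $E=f(x)-f^*>0$. If $h\in\partial_\beta f(x)$, then (ii) gives $E\le\beta+\|h\|\sqrt{2E/\mu}$. Hence

$$h\in\partial_\beta f(x),\quad \beta\le E/2\qquad\Longrightarrow\qquad\|h\|^2\ge\mu E/8.\tag{4.7}$$

Take $\delta$ from Proposition 4.1 and $K=\lceil C_2\Lambda\rceil$, with $C_2$ large. We choose $C_0$ so that $K\le N$. Consider $3N$ consecutive iterations, after which the error is $E'>\varepsilon$. We claim that over these iterations

$$\sum\Delta_k\ge\frac{c\mu E'}{\bar\ell K}.\tag{4.8}$$

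By (1.1), the error is then divided by at least $1+\rho c\mu/(\bar\ell K)$ in each such block, and the theorem follows.

The block contains either $K$ consecutive steepest descent steps with $y_i^Tg_{i+1}<0$, or a run of length $K$ whose first step passes the test of Step 2.

In the first situation, (1.2) gives

$$\|g_{i+1}\|^2<g_{i+1}^Tg_i\le\sigma\|g_i\|^2\tag{4.9}$$

for each of these steps. If $k$ is the first of them, then (4.7) implies $\|g_k\|^2\ge\sigma^{-K}\mu E'/8$. Under (iii)(b) this is impossible for large $C_2$. Under (iii)(a) we have $(1-\sigma)\Delta_k\le y_k^Ts_k\le L\Delta_k^2/\|g_k\|^2$. For large $C_2$ this gives $\Delta_k\ge(1-\sigma)\|g_k\|^2/L\ge c\mu E'/\ell$, which proves (4.8).

In the second situation, number the steps of the run $0,\dots,K$. Since $y_0^Tg_0<0\le y_0^Tg_1$, the vector $v_0$ lies on the segment from $g_0$ to $g_1$. By (3.2), $v_0\in\partial_{\Delta_0}f(x_1)$. If $\Delta_0>E'/2$, then (4.8) holds. Otherwise (4.7) gives $\nu_0^2\ge\mu E'/8$.

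Suppose that the run is $\delta$-stalled. Under (iii)(a), relations (3.1) and (3.6) give

$$b_k\le\frac{L\|s_k\|}{1-\sigma}=\frac{L\Delta_k}{(1-\sigma)p_k}\le C\frac L\ell\,\nu_0.$$

Under (iii)(b), $b_k\le2G/(1-\sigma)\le CG\nu_0/\sqrt{\mu\varepsilon}$. In both cases Proposition 4.1 yields $K\le C\Lambda$, which is false for large $C_2$. So the run is not $\delta$-stalled, and the Cauchy–Schwarz inequality gives

$$\delta^2<\Big(\sum_{k<K}\delta_k\Big)^2\le\frac{2K\bar\ell}{\nu_0^2}\sum_{k\le K}\Delta_k.$$

This proves (4.8). ■

Taking $N=\lceil C_0\Lambda\rceil$ gives the upper bounds in Table 1. For nonsmooth functions this period depends on the target accuracy, and the number of iterations is $O(\ln^3(1/\varepsilon))$. When there are only two smooth pieces, a fixed period suffices and the convergence is linear.

**Theorem 4.2.** *Let $f=\max\{f_1,f_2\}$ satisfy (ii), where $f_1,f_2$ are convex with $\ell$-Lipschitz gradients. Let each $g_k$ be the gradient of a function that attains the maximum at $x_k$. Consider Algorithm RSP in case (A), with any $N\ge2$. Then*

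$$f(x_k)-f^*\le\Big(1+\frac{c\mu}{\ell+\bar\theta}\Big)^{-\lfloor k/(3N)\rfloor}\big(f(x_0)-f^*\big),$$

*where $c>0$ depends only on $\rho$ and $\sigma$.*

*Proof.* We prove (4.8) with $K=2$. Say that two iterates have the same type if their gradients come from the same $f_i$.

Suppose that steps $k$ and $k+1$ are steepest descent steps satisfying (4.9). Two of the points $x_k,x_{k+1},x_{k+2}$ have the same type, say $x_i$ and $x_j$ with $i<j$. Then

$$(1-\sqrt\sigma)\|g_{k+1}\|\le\|g_i-g_j\|\le\ell(\|s_k\|+\|s_{k+1}\|)\le\frac{\ell(\Delta_k+\Delta_{k+1})}{\|g_{k+1}\|}.$$

With (4.7), this gives (4.8).

As in the preceding proof, it remains to show that no run of length two is $\delta$-stalled when $\delta$ is small. In such a run, (3.6) gives $\ell\sum_{k\le2}\|s_k\|\le5\delta^2\nu_0$. So gradients of the same type differ by at most $5\delta^2\nu_0$. On the other hand, $\|y_k\|\ge(1-\sigma)\nu_0/5$. Hence the types of $x_0,\dots,x_3$ alternate, and

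$$\|y_2\|\le\|y_0\|+10\delta^2\nu_0\le2\|y_0\|.$$

By (4.3), $b_0'\ge(|\omega_0|+1)b_0\ge\|y_0\|$, so (3.8) gives $b_1\ge\|y_0\|/2$. By (4.2) and (4.3), $b_2\ge b_1/(C\delta)$. Therefore $\|y_2\|\ge(1-\sigma)b_2\ge c\|y_0\|/\delta$, a contradiction for small $\delta$. ■

## 5. Lower bounds and comparisons

The lower bounds hold already for

$$f_L(x)=\tfrac12x^TAx,\qquad A=\operatorname{diag}(L,1),$$

which satisfies (i), (ii) and (iii)(a) with $\ell=\mu=1$. On a quadratic, a step is determined by the number $\omega=\omega_k$. It is $1+\omega$ times the exact step, and it satisfies (1.1) if $\rho\le(1-\omega)/2$.

**Theorem 5.1.** *Let $\theta_k=M_k$, $\rho\le1/6$ and $\sigma>\sigma_*$. There is a constant $C=C(\sigma)$ such that for every $L>C$ some line search satisfying (1.1) and (1.3) gives*

$$f_L(x_k)\ge(1-C/L)^kf_L(x_0)\qquad(k\ge0)$$

*from $x_0=(1/L,1)^T$ and $d_0=-g_0$. This holds no matter at which iterations the direction (1.4) is replaced by the negative gradient.*

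*Proof.* Describe the state by $(t,z)$, where $g$ is a multiple of $(t,1)^T$, $d$ is a multiple of $(1,-z)^T$, and $t\ne z$. Any step along $d$ reduces $f_L$ by a fraction at most

$$\frac{(g^Td)^2}{(d^TAd)(g^TA^{-1}g)}=\frac{(t-z)^2}{(L+z^2)(1+t^2/L)}.$$

It therefore suffices to keep $(t,z)$ in a bounded set independent of $L$. We use only values $0<\omega\le\sigma':=\min\{\sigma,1/3\}$, all of which are admissible.

For $g=(t,1)^T$ we have

$$y=\frac{(1+\omega)(z-t)}{1+z^2/L}\,(1,-z/L)^T.$$

When $\theta=M$, the matrix $P$ depends only on the lines spanned by $s$ and $y$. So the next state is a rational function of $(t,z,\omega,1/L)$. At $1/L=0$, (3.3) shows that it is

$$t_+=z+e,\qquad z_+=z-\frac{1+z^2}e,\qquad e=\omega(z-t).\tag{5.1}$$

The function is continuous near every point with $1/L=0$ and $e\ne0$. A restart replaces $z$ by $-1/t$.

Choose $Z\ge2$ such that $\sigma'':=\sigma'Z^2/(1+Z^2)>\sigma_*$.

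*Steps without restarts.* Consider (5.1) from a state with $tz<0$ and $|z|\ge Z$. Take

$$\omega=\min\Big\{\sigma',\ \frac{1+z^2}{2|z|\,|z-t|}\Big\},\qquad h=\frac{ez}{1+z^2}\in\Big(0,\frac12\Big].$$

Then $z_+=-z(1-h)/h$. Hence $|z_+|\ge|z|$, $t_+z_+<0$ and $|t_+|>Z$. Moreover, $|z_+-t_+|\ge|z|(1+h^2)/h$. The maximum of $h(1-h)/(1+h^2)$ is $\sigma_*$, so

$$\sigma'\frac{|z_+|\,|z_+-t_+|}{1+z_+^2}\ge\sigma''\frac{1+h^2}{1-h}\ge\frac{\sigma''}{\sigma_*}h.$$

Thus $h_+\ge\min\{1/2,(\sigma''/\sigma_*)h\}$, and $h=1/2$ after finitely many steps. The following state $(\bar t,\bar z)$ is mapped to its negative by a value $0<\bar\omega<\sigma'$.

Near $(\bar t,\bar z)$, choose $\omega$ so that $e=(1+z^2)/(z+\bar z)$. This value is close to $\bar\omega$. It gives $z_+=-\bar z$, and $t_+$ is a continuous function of $z$ alone that equals $-\bar t$ at $\bar z$. Let $H$ be a small closed rectangle centered at $(\bar t,\bar z)$, sufficiently narrow in the $z$ direction. Then $H$ is mapped into the interior of $-H$. By symmetry, $-H$ is mapped into the interior of $H$. Both inclusions persist for small $1/L$.

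The finitely many values of $\omega$ that led to $(\bar t,\bar z)$ still lead into $H$ after small changes of the initial state and of $1/L$. We have proved the following statement.

(∗) Every state with $tz<0$ and $|z|\ge Z$ has a neighborhood from which, for all large $L$, the line search can keep all later unrestarted states in one bounded set, with $|t|\ge1$.

*Steps after restarts.* Put $e_0=1/(2Z)$. At a state $(t,-1/t)$ with $|t|\ge e_0/2$, take $\omega=e_0/(|t|+1/|t|)$, which is at most $\sigma'$. Then (5.1) gives

$$t_+z_+<0,\qquad |t_+|=|z|+e_0,\qquad |z_+|=\frac{1+z^2}{e_0}-|z|\ge2Z-\frac1{16}.$$

Since $|z|\le2/e_0$, this state lies in the interior of the compact set

$$\Sigma=\{(t,z):\ tz<0,\ \ e_0/2\le|t|\le T_0,\ \ Z\le|z|\le T_0\},$$

where $T_0$ depends only on $e_0$.

Cover $\Sigma$ by finitely many neighborhoods from (∗). We obtain $T\ge T_0$ such that, for large $L$, all states reached from $\Sigma$ without a restart satisfy $e_0/2\le|t|\le T$ and $|z|\le T$. A restart at any of them produces a state in the compact set $\{(t,-1/t):e_0/2\le|t|\le T\}$. For large $L$, the next step maps this set into $\Sigma$. The initial state $(1,-1)$ belongs to it. Hence all states remain bounded. ■

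**Theorem 5.2.** *Let $\theta_k=m_k$, $\rho\le1/6$ and $\sigma>(\sqrt5-1)/2$. For all large $L$ there are a starting point and steps satisfying (1.1) and (1.3) such that, with $d_0=-g_0$ and any pattern of steepest descent restarts,*

$$f_L(x_k)=\Big(\frac{L-1}{L+1}\Big)^{2k}f_L(x_0).$$

*Proof.* Let $g=(t,1)^T$ with $t>1$, and take $s=-2g/(L+1)$. Then

$$g_+=\frac{L-1}{L+1}(-t,1)^T.$$

By (3.3), $d_+=-g_+/(1+\omega)+\kappa g$ for a scalar $\kappa$, and $y^Td_+=-\psi\omega\|y\|^2/(1+\omega)$. Since $y^Tg\ne0$, we have $\kappa=0$ if and only if

$$\frac{y^Tg_+}{\|y\|^2}-\psi\omega=0.\tag{5.2}$$

Here $\psi=\cos^2\angle(g,Ag)$. As $L\to\infty$, locally uniformly in $t$,

$$\omega\to\hat\omega:=\frac{t^2-1}{t^2+1},\qquad \psi\to\frac{1+\hat\omega}2,\qquad \frac{y^Tg_+}{\|y\|^2}\to\frac12.$$

The left side of (5.2) tends to $(1-\hat\omega-\hat\omega^2)/2$, which changes sign at $\hat\omega=(\sqrt5-1)/2$. So for large $L$, equation (5.2) has a root $t$ with $0<\omega<\min\{\sigma,2/3\}$, and the step is admissible.

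Start from $x_0=(t/L,1)^T$. Then $d_1$ is a positive multiple of $-g_1$, and $x_1$ is a reflection of $x_0$ multiplied by $(L-1)/(L+1)$. The same argument applies at every later step. A restart does not change the search line. ■

Theorem 5.1 bears on the question raised in [1] about the role of the stepsize correction. On $f_L$ all three variants of ACGSSV have $\theta_k=M_k$. Without their acceleration scheme, and with the constants $\rho=10^{-4}$ and $\sigma=0.8$ of [1], admissible steps can force $\Omega(L)$ iterations. With that scheme the line search is exact on $f_L$, and two iterations suffice.

**Remark 5.1.** The following example, of the type found by Crowder and Wolfe [21], explains why Algorithm RSP restarts periodically. For $0<\lambda<1$ let

$$L=\frac{(1+\lambda)^2}{1-\lambda},\qquad A=\operatorname{diag}(1,1,L),\qquad \gamma^2=\cos\varphi=\frac{1+\lambda}2.$$

Put $g_k=\lambda^k(\cos k\varphi,\ \sin k\varphi,\ (-1)^k\gamma)^T$ and $x_k=A^{-1}g_k$. Direct substitution gives

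$$s_{k+1}=-(1-\lambda)g_{k+1}+\lambda^2s_k,\qquad g_{k+1}^Ts_k=y_k^Ts_{k+1}=g_{k+1}^Tg_k=0.$$

Hence, from the direction $d_0=s_0$, every member of (1.4) with exact line search generates this sequence on $\frac12x^TAx$. Its convergence factor is $\lambda\ge1-4/L$. Powell's restart test [22] is never activated, because successive gradients are orthogonal.

## 6. Conclusions

On convex functions with quadratic growth and one stiff direction, a suitably restarted memoryless BFGS method can reduce the cost of the stiffness to a polylogarithmic factor. Whether it does so for every admissible line search depends on the scaling parameter. A bounded $\theta_k$ needs only the standard Wolfe conditions, and it also handles a curved kink when the line searches succeed. The choice $\theta_k=M_k$ has the sharp threshold $\sigma_*=(\sqrt2-1)/2$, and the choice $\theta_k=m_k$ lies between the two. Optimal conditioning of the iteration matrix therefore does not lead to the best worst-case behavior of the algorithm.

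Our bounds count iterations and do not include the cost of the line searches. We have not decided the case $\sigma=\sigma_*$, the exact threshold for $\theta_k=m_k$, or whether the factor $\Lambda^2$ can be reduced. The proofs do not cover two or more stiff directions.

## References

[1] N. Andrei, Accelerated adaptive Perry conjugate gradient algorithms based on the self-scaling memoryless BFGS update. J. Comput. Appl. Math. 325 (2017) 149-164.

[2] A. Perry, A modified conjugate gradient algorithm. Operations Research 26 (1978) 1073-1078.

[3] D.F. Shanno, Conjugate gradient methods with inexact searches. Math. Oper. Res. 3 (1978) 244-256.

[4] S.S. Oren, D.G. Luenberger, Self-scaling variable metric (SSVM) algorithms. I. Management Science 20 (1974) 845-862.

[5] S.S. Oren, E. Spedicato, Optimal conditioning of self-scaling variable metric algorithms. Math. Program. 10 (1976) 70-90.

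[6] D.C. Liu, J. Nocedal, On the limited memory BFGS method for large scale optimization. Math. Program. 45 (1989) 503-528.

[7] N. Andrei, Open problems in nonlinear conjugate gradient algorithms for unconstrained optimization. Bull. Malays. Math. Sci. Soc. 34 (2011) 319-330.

[8] Y.H. Dai, C.X. Kou, A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM J. Optim. 23 (2013) 296-320.

[9] S. Babaie-Kafaki, R. Ghanbari, The Dai–Liao nonlinear conjugate gradient method with optimal parameter choices. European J. Oper. Res. 234 (2014) 625-630.

[10] O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. 48 (1986) 499-523.

[11] A. Asl, M.L. Overton, Analysis of limited-memory BFGS on a class of nonsmooth convex functions. IMA J. Numer. Anal. 41 (2021) 1-27.

[12] A. Asl, M.L. Overton, Memoryless BFGS on a nonsmooth convex function: two new results. arXiv:2611.10284, 2026.

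[13] A.S. Lewis, M.L. Overton, Nonsmooth optimization via quasi-Newton methods. Math. Program. 141 (2013) 135-163.

[14] Y. Xie, BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.

[15] S. Das Gupta, R.M. Freund, X.A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

[16] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan, Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. arXiv:2111.03137, 2021.

[17] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang, Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

[18] Z. Zhang, S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.

[19] Z. Lin, Z. Zhang, Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680, 2026.

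[20] J.C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. 2 (1992) 21-42.

[21] H. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method. IBM J. Res. Develop. 16 (1972) 431-433.

[22] M.J.D. Powell, Restart procedures for the conjugate gradient method. Math. Program. 12 (1977) 241-254.
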